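\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\def\sT{\mathscr T}\def\sX{\mathscr X}\def\sE{\mathscr E}\def\sY{\mathscr Y}
\def\sN{\mathscr N}\def\sS{\mathscr S}\def\sI{\mathscr I}\def\sZ{\mathscr Z}
\def\sW{\mathscr W}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}\def\be{\mathbf e}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\eps{\varepsilon}\def\F{{\rm F}}

\title{On Heavy-Tailed Noise in Odeco Tensors:\\ Matchings, Thresholds, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much signal is needed to recover all components of a well-conditioned orthogonally decomposable (odeco) tensor of order $p$, dimension $d$ and rank $r$ from iid noise with $\alpha\ge2$ moments, when no incoherence is assumed. Up to constants, the answer is $\sqrt d+\{d^{p-1}+d(d-r)^{p-1}\}^{1/\alpha}$. The lower bound hides a matching among the large noise entries. The upper bound shows that near full rank, recovery can remain possible when the spectral norm of the noise exceeds every singular value by a power of $d$. At full rank, $4-4/p$ moments are necessary and sufficient for polynomial time recovery at signal strength $d^{p/4}$, up to logarithms.
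\end{abstract}

\section{Introduction.}
Guarantees for tensor decomposition usually ask that the signal dominate the noise in spectral norm. For \emph{orthogonally decomposable (odeco) tensors} this condition suffices, whatever the rank and the gaps between singular values \citep{AY20}. Under heavy tails, however, the spectral norm can be driven by a few extreme entries, and it is not clear that these entries should decide whether recovery is possible.

\citet{AY25} study the estimation of a rank $r$ odeco tensor $\sT\in(\mathbb R^d)^{\otimes p}$ from $\sX=\sT+\sE$, for any $r\le d$. Their iterative methods require $\lambda_{\min}\ge C\|\sE\|$. Their initialization assumes iid noise with eight moments. Up to logarithms, it needs $\lambda_{\min}\gtrsim d^{p/4}+d^{(p-1)/4}\sqrt r$ in general, and $\lambda_{\min}\gtrsim d^{p/4}$ if $p\ge4$ and $\sT$ is incoherent. We ask how far these signal and moment conditions can be relaxed without incoherence. For noise with $\alpha$ moments and a bounded condition number, we show that the critical signal strength is
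\begin{equation}\label{eq:star}
\lambda_*=\sqrt d+D^{1/\alpha},\qquad D=d^{p-1}+d(d-r)^{p-1}.
\end{equation}
The second term falls from $d^{p/\alpha}$ to $d^{(p-1)/\alpha}$ as $r$ approaches $d$. Recovering all $d$ components of a full rank tensor can therefore take polynomially \emph{less} signal per component than recovering a single spike. Our analysis has three parts.

\paragraph{Lower bounds.} A tensor supported on a hypergraph matching is odeco, and the large noise entries form a random hypergraph in which that matching can be hidden. This ties odeco estimation to the planted matching problem, studied for graphs by \citet{MMX} and for hypergraphs by \citet{ATSZ}. The term $d^{p-1}$ comes from a first moment count of the kind used for planted subgraphs (see, e.g., \citealp{MNSSZ}). The term $d(d-r)^{p-1}$ comes from exchanging one edge.

\paragraph{Outlier removal.} The closest earlier work on heavy tails concerns rank one. \citet{DHS} treat random spikes under a variance condition. \citet{AY22} show that for $\alpha<4$ the best rank one approximation can fail below $d^{p/\alpha}$, while incoherent spikes can still be estimated near $d^{p/4}$. Robust methods for higher rank also use incoherence to separate signal from outliers (see, e.g., \citealp{AJSN,CLX}). We use orthogonality instead. A large isolated entry can belong to the signal only if the other components leave room for it, and near full rank there is little room.

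\paragraph{Efficient initialization.} Above $d^{p/4}$, up to logarithms, the outliers can be removed in polynomial time. The cleaned tensor is then decomposed by combining the second moment map of \citet{HSS} with the spectral constraints and random contractions of \citet{MSS} and \citet{SS}. This step needs neither eigengaps nor incoherence, and it covers $p=3$.

\medskip
Section 2 describes the model and Section 3 gives the lower bound. Section 4 constructs an estimator that attains it, and Section 5 treats computation. Section 6 discusses what remains open. All proofs are in Section 7.

\section{Heavy-Tailed Odeco Model.}

\subsection{Preliminaries.}
We write $\circ$ for the outer product, $\times_q$ for contraction along mode $q$, and $\|\cdot\|$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms. The order $p\ge3$ is fixed. A tensor is odeco if
\[
\sT=\sum_{j=1}^r\lambda_j\,\bu_j^{(1)}\circ\cdots\circ\bu_j^{(p)},
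\]
where $\lambda_j>0$ and $\bu_1^{(q)},\dots,\bu_r^{(q)}$ are orthonormal for each $q$. By Theorem 2.4 of \citet{AY20}, the components of two odeco tensors, padded with zero singular values, can be paired so that
\begin{equation}\label{eq:pert}
|\lambda_j-\hat\lambda_j|\le17\|\sT-\hat\sT\|,\qquad
\lambda_j\sin\angle(\bu_j^{(q)},\hat\bu_j^{(q)})\le17\|\sT-\hat\sT\|.
\end{equation}

A \emph{cell} is an index $a=(a_1,\dots,a_p)\in[d]^p$, and its \emph{vertices} are the pairs $(q,a_q)$. Two cells \emph{meet} if they share a vertex. A \emph{matching} is a set of cells no two of which meet. We put $\sI_a=\be_{a_1}\circ\cdots\circ\be_{a_p}$. For a vertex $v=(q,i)$, the slice $\sY|_v$ is obtained by fixing the $q$th index of $\sY$ at $i$. A fiber is obtained by fixing all indices but one.

\subsection{Signal and noise.}
Let $\Theta(r,\lambda,\kappa)$ be the set of odeco tensors of rank $r$ whose singular values lie in $[\lambda,\kappa\lambda]$. We observe $\sX=\sT+\sE$, where the entries $E_a$ are independent copies of a variable $\xi$. For a fixed $\alpha\ge2$ we assume
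\begin{equation}\label{eq:noise}
\EE\xi=0,\qquad \EE\xi^2\le1,\qquad \PP(|\xi|>t)\le t^{-\alpha}\quad\text{for all }t>0.
\end{equation}
This covers every centered law with $\EE|\xi|^\alpha\le1$. For $\alpha>2$ it also covers a suitable multiple of Student's $t_\alpha$. An estimator returns $r$ tuples of unit vectors, and its loss is
\[
\ell=\min_{\pi}\max_{j\le r}\max_{q\le p}\sin\angle\big(\hat\bu_{\pi(j)}^{(q)},\bu_j^{(q)}\big),
\]
where $\pi$ ranges over permutations of $[r]$. Throughout, $\kappa\ge1$ and $\delta\in(0,1)$ are fixed. The constants $c,C,d_0$ depend only on $(p,\alpha,\kappa,\delta)$, and all statements are uniform over $1\le r\le d$.

\section{Lower Bounds.}
To see where \eqref{eq:star} comes from, let $\sT=\lambda\sum_{a\in M}\sI_a$ for a matching $M$ of size $r$. The moment condition allows a fraction $\rho\asymp\lambda^{-\alpha}$ of the noise entries to equal $\lambda$. The data then show $M$ inside a random hypergraph of density $\rho$.

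There are two ways for $M$ to be lost. If $\rho d^{p-1}$ is large, the noise contains competing matchings of its own. If $\rho d(d-r)^{p-1}$ is large, some noise cell has its last $p-1$ vertices uncovered by $M$, and it can be exchanged for a cell of $M$. Adding the usual Gaussian obstruction gives the following result.

\begin{theorem}\label{th:lower}
Let $d\ge d_0$ and $0<\lambda\le c\lambda_*$. There is a symmetric noise law with $\EE|\xi|^\alpha\le1$ under which every estimator satisfies
\[
\inf_{\sT\in\Theta(r,\lambda,\kappa)}\PP\big(\ell<1/\sqrt2\big)\le\delta .
\]
If $\alpha>2$ and $\kappa>1$, the same conclusion holds when $\xi$ is a fixed multiple of Student's $t_\alpha$, with $c$ depending also on that multiple.
\end{theorem}

The estimator may know the noise law and use unlimited computation. In particular, below $c\lambda_*$ no procedure can reliably supply, for all components, the starting points with $\sin\angle\le1/4$ required by \citet{AY25}.

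\section{Outlier Removal.}
We now show that there is no further obstruction. The difficulty is that singular vectors may be sparse, diffuse, or partly both, so large entries cannot simply be discarded.

\subsection{Screening.}
An outlier is typically the only large entry on its fibers, but this property does not identify it. For example, $\sI_{111}+\sI_{122}+\sI_{212}+\sI_{221}$ is odeco with singular vectors $(\be_1\pm\be_2)/\sqrt2$, and each of its entries is alone on its fibers. We therefore use a quadratic test.

For a cell $a$ and modes $k\ne m$, let $\mathbf Y_a^{km}$ be the $d\times d$ section of $\sY$ through $a$, with rows indexed by mode $k$ and columns by mode $m$. For distinct modes $k,l,m$, set
\[
\Phi_a^{klm}(\sY)=\mathbf Y_a^{km}(\mathbf Y_a^{lm})^\top .
\]
\emph{Screening $\sY$ at level $\eta$} produces the set $\Gamma$ of cells $a$ such that
\begin{equation}\label{eq:screen}
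|Y_a|\ge\eta,\qquad
\big\|\Phi_a^{klm}(\sY)-Y_a^2\,\be_{a_k}\be_{a_l}^\top\big\|\le\eta^3\quad\text{for all distinct }k,l,m.
\end{equation}
It also produces the tensor $\sY^\circ$, which is $\sY$ with the entries in $\Gamma$ set to zero. We shall see that $\Gamma$ contains all large outliers, and that its other cells come from components close to some $\pm\sI_a$.

\subsection{Peeling.}
To tell these two kinds of cells apart, we ask whether any signal remains in the slices through them. A slice has $d^{p-1}$ noisy entries, so we first project it onto a small subspace computed from the other slices.

Fix a small constant $\gamma$. For $v=(q,i)$, set the slice $\sY|_v$ to zero and screen the result at level $\gamma$. Let $\Gamma_v$ be the set of cells obtained, and let $\hat\sT$ be an odeco tensor nearest in spectral norm to the screened tensor. Let $\Pi_v$ be the orthogonal projection onto the span of
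\[
\circ_{s\ne q}\hat\bu_j^{(s)}\quad(\text{components of }\hat\sT)
\qquad\text{and}\qquad
\circ_{s\ne q}\be_{a_s}\quad(a\in\Gamma_v).
\]
If $|\Gamma_v|>2d$ we put $\Pi_v=0$, so the rank is always at most $3d$. We call $v$ \emph{vacant} if
\begin{equation}\label{eq:vacant}
\big\|\sY^\circ|_v\big\|\le\gamma^4/4\qquad\text{and}\qquad\big\|\Pi_v(\sY^\circ|_v)\big\|_\F\le1/4 .
\end{equation}
Among cells with vacant vertices, the signal is found by leaf removal in the manner of \citet{KS}. Algorithm~\ref{alg:clean} collects these steps.

\begin{algorithm}[htb]
\caption{Outlier Removal via Screening and Peeling}\label{alg:clean}
\textbf{Input:} tensor $\sX$, parameters $\lambda,\kappa$, level $\eta$
\begin{algorithmic}[1]
\State Let $\sY$ be $\sX/\lambda$ with all entries of absolute value above $2\kappa$ set to zero.
\State Screen $\sY$ at level $\eta$ to obtain $\Gamma$ and $\sY^\circ$.
\State Let $\Gamma'$ be the set of cells of $\Gamma$ all of whose vertices are vacant.
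\While{some cell of $\Gamma'$ meets exactly one other cell $b$ of $\Gamma'$}
\State Remove $b$ from $\Gamma'$.
\EndWhile
\State \Return $\tilde\sY$, which is $\sY$ with the entries in $\Gamma\setminus\Gamma'$ set to zero.
\end{algorithmic}
\end{algorithm}

Our estimator takes the $r$ leading components of an odeco tensor nearest to $\tilde\sY$. Starting from each, it runs $\lceil\log_2\lambda\rceil$ steps of the power iteration
\begin{equation}\label{eq:power}
\bx^{(q)}\leftarrow\frac{\tilde\sY\times_{s\ne q}\bx^{(s)}}{\|\tilde\sY\times_{s\ne q}\bx^{(s)}\|},
\qquad\text{simultaneously for }1\le q\le p.
\end{equation}

\begin{theorem}\label{th:upper}
Let $d\ge d_0$ and $\lambda\ge C\lambda_*$, and let $\gamma,\eta$ be suitable constants depending on $(p,\kappa)$. For every $\sT\in\Theta(r,\lambda,\kappa)$ and every noise law obeying \eqref{eq:noise}, with probability at least $1-\delta$,
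\begin{equation}\label{eq:rate}
\ell\le C\,\frac{\sqrt d+(dr)^{1/\alpha}}{\lambda}.
\end{equation}
\end{theorem}

Since $dr\le D$, Theorems~\ref{th:lower} and~\ref{th:upper} show that uniformly consistent estimation is possible if and only if $\lambda/\lambda_*\to\infty$. For $\alpha\ge4$, the bound \eqref{eq:rate} is the Gaussian rate $\sqrt d/\lambda$.

As an example, take Student noise with $2<\alpha\le2(p-1)$. Then $\|\sE\|\ge\max_a|E_a|$, which is of order $d^{p/\alpha}$. If $r\le d/2$, a signal of this order is necessary. If $d-r\le d^{(p-2)/(p-1)}$, a signal smaller by a factor $d^{1/\alpha}$ suffices. For $p=3$, the Gaussian threshold $\sqrt d$ takes six moments when $r\le d/2$, but only four when $r\ge d-\sqrt d$.

\section{Efficient Initialization.}
The test \eqref{eq:vacant} and the nearest odeco tensor are not known to be computable efficiently. Both can be replaced when $\lambda$ also exceeds $d^{p/4}$. In this section, we call $v$ vacant if
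\begin{equation}\label{eq:vacant2}
\big\|\sY^\circ|_v\big\|_\F^2\le\min_{v'}\big\|\sY^\circ|_{v'}\big\|_\F^2+1/4 .
\end{equation}

For a tensor $\sZ$ and modes $k\ne m$, let $\mathbf Z_b$, $b\in[d]^{p-2}$, be its sections with rows in mode $k$ and columns in mode $m$. Define two linear maps on $d\times d$ matrices by
\[
\mathcal B_{\sZ}(\mathbf G)=\sum_b\mathbf Z_b\mathbf G\mathbf Z_b^\top,\qquad
\mathcal J(\mathbf G)={\rm tr}(\mathbf G)\,\mathbf I .
\]
Norms of such maps are operator norms for the Frobenius inner product. Algorithm~\ref{alg:init} uses them to produce starting points.

\begin{algorithm}[htb]
\caption{Initialization for the Cleaned Tensor}\label{alg:init}
\textbf{Input:} tensor $\sZ$, small constant $\gamma$, number of draws $L$
\begin{algorithmic}[1]
\For{$k=1$ to $p$, with any fixed $m\ne k$}
\State By semidefinite programming, find $s\in\mathbb R$ and a linear map $\mathcal A$ into symmetric matrices with
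$\|\mathcal A+s\mathcal J-\mathcal B_{\sZ}\|\le\gamma/10$ and
$\sum_{x,y}\mathcal A(\be_x\be_y^\top)^2\preceq2\kappa^4\mathbf I$. If there is none, return no tuples.
\State For $L$ independent standard Gaussian matrices $\mathbf G$, add a unit eigenvector for the largest eigenvalue of $\mathcal A(\mathbf G)$ to a list $\mathcal L_k$.
\EndFor
\State Accept $(\bx^{(1)},\dots,\bx^{(p)})\in\mathcal L_1\times\cdots\times\mathcal L_p$ if $\sigma=\langle\sZ,\circ_q\bx^{(q)}\rangle$ satisfies $|\sigma|\ge1/2$ and
$\|\sZ\times_{q\ne1,l}\bx^{(q)}-\sigma\bx^{(1)}\bx^{(l)\top}\|\le\sqrt\gamma$ for $2\le l\le p$.
\State \Return a maximal family of accepted tuples whose first vectors have pairwise inner products at most $1/2$ in absolute value.
\end{algorithmic}
\end{algorithm}

The full procedure first runs lines 1--2 of Algorithm~\ref{alg:clean} with $\eta=(\log d)^{-2}$, and applies Algorithm~\ref{alg:init} to $\sY^\circ$ with $L=d^{C}$. If $r$ tuples are returned, it sets $\tilde\sY=\sY^\circ$. Otherwise it completes Algorithm~\ref{alg:clean} using \eqref{eq:vacant2}, and applies Algorithm~\ref{alg:init} to $\tilde\sY$. In both cases it finishes with \eqref{eq:power}. The number of arithmetic operations is polynomial in $d$ and $\log\lambda$.

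\begin{theorem}\label{th:poly}
Let $d\ge d_0$ and $\lambda\ge(d^{p/4}+D^{1/\alpha})(\log d)^{30}$. For every $\sT\in\Theta(r,\lambda,\kappa)$ and every noise law obeying \eqref{eq:noise}, this procedure satisfies \eqref{eq:rate} with probability at least $1-\delta$.
\end{theorem}

Combined with Theorem~\ref{th:lower}, this determines how far the eighth moment assumption of \citet{AY25} can be weakened for well-conditioned tensors without incoherence.

\begin{corollary}\label{cor}
Suppose $d-r+1\asymp d^\beta$ with $0\le\beta\le1$, and put
\[
\alpha_*=\frac4p\max\{p-1,\;1+\beta(p-1)\}.
\]
If $\alpha\ge\alpha_*$, all components can be estimated consistently in polynomial time once $\lambda\ge d^{p/4}(\log d)^{31}$. If $2\le\alpha<\alpha_*$, no estimator is uniformly consistent at $\lambda=d^{p/4}(\log d)^{A}$, for any fixed $A$.
\end{corollary}

Thus $\alpha_*=4$ when $r\le d/2$, while $\alpha_*=4-4/p$ at full rank.

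\section{Concluding Remarks}
Under heavy tails, the components of an odeco tensor help to identify one another. By filling the space, they leave few places where an outlier can pass for signal. The quantity $D$ measures this effect, and matchings are least favorable up to constants.

Some questions remain. Our upper bounds assume a fixed condition number and knowledge of $\lambda$ up to a constant factor, neither of which is assumed by \citet{AY25}. We do not know whether $\lambda_*$ suffices for unbounded $\kappa$. The term $D^{1/\alpha}$ in the lower bound uses coherent tensors, so it does not limit guarantees that assume incoherence. Finally, we prove no computational lower bound at $d^{p/4}$, and the polynomial in Theorem~\ref{th:poly} has a large degree depending on $p$ and $\kappa$.

\section{Proofs}

\subsection{Proof of Result in Section 3}

\begin{lemma}\label{lem:planted}
Let $f$ be the noise law, and let $\nu$ be a law on $[\lambda,\kappa\lambda]$ with $\nu*f\le\Lambda f$ as measures. Let $M$ be a uniformly random matching of size $r$, and $\sT=\sum_{a\in M}\theta_a\sI_a$ with $\theta_a$ iid from $\nu$. Then every estimator $\hat M$ satisfies $\PP(\hat M=M)\le2e^{p-1}\Lambda/D$.
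\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It suffices to bound the probability of $\{\ell<1/\sqrt2\}$ under a prior on $\Theta(r,\lambda,\kappa)$. One of the following cases holds.

\emph{Case 1: $\lambda\le2c\sqrt d$.} Use Gaussian noise with $\EE|\xi|^\alpha=1$, or the Student noise. Both densities are even and their logarithms have bounded second derivative. A shift by $\mu$ therefore has Kullback--Leibler divergence at most $C\mu^2$.

Let $\lambda_j=\lambda$, let $\bu_j^{(q)}=\be_j$ for $q\ge2$, and let $(\bu_j^{(1)})_j$ be a uniformly random orthonormal frame. Let $\mathbb Q$ be the joint law in which the data are pure noise, independent of $\sT$. Then ${\rm KL}(\PP\,\|\,\mathbb Q)\le Cr\lambda^2$.

On $\{\ell<1/\sqrt2\}$, the permutation $\pi$ is determined by the estimates in mode 2. For $j\le\lceil r/2\rceil$, the vector $\bu_j^{(1)}$ is, given its predecessors, uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound gives
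\[
\mathbb Q(\ell<1/\sqrt2)\le(2e^{-d/8})^{r/2}\le e^{-dr/20}.
\]
For any event $B$ we have $\PP(B)\log\{1/\mathbb Q(B)\}\le{\rm KL}(\PP\,\|\,\mathbb Q)+\log2$. Hence the success probability is at most $20(Cr\lambda^2+\log2)/(dr)\le\delta$.

\emph{Case 2: $2c\sqrt d<\lambda\le2cD^{1/\alpha}$.} Use the prior of Lemma~\ref{lem:planted}. If $\ell<1/\sqrt2$, the positions of the largest coordinates, in absolute value, of the estimated vectors reveal $M$. It is therefore enough to arrange $\Lambda\le\delta D/(2e^{p-1})$.

For the first assertion, let $\PP(\xi=k\lambda)\propto\Lambda^{-|k|}$ for $k\in\mathbb Z$, with $\Lambda=\delta D/(2e^{p-1})\ge2$. Let $\nu$ be the point mass at $\lambda$. Then $\nu*f\le\Lambda f$, and $\EE|\xi|^\alpha\le C\lambda^\alpha/\Lambda\le1$ for small $c$.

For the Student density $f$, let $\nu$ be uniform on $[\lambda,\kappa\lambda]$, and note that $\lambda\ge1$ for large $d$. If $|x|\le2\kappa\lambda$, then $(\nu*f)(x)\le\{(\kappa-1)\lambda\}^{-1}$ and $f(x)\ge\lambda^{-\alpha-1}/C$. If $|x|>2\kappa\lambda$, then $(\nu*f)(x)\le f(x/2)\le2^{\alpha+1}f(x)$. So $\Lambda=C\lambda^\alpha$ is admissible, which suffices for small $c$.
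\end{proof}

\subsection{Proof of Result in Section 4}
From now on, except in the proof of Lemma~\ref{lem:planted}, we divide the signal by $\lambda$. Thus $\sX/\lambda=\sT+\sE/\lambda$ and $\lambda_j\in[1,\kappa]$. The letter $K$ denotes constants depending only on $(p,\kappa)$. For $v=(q,i)$ we have
\begin{equation}\label{eq:slice}
\|\sT|_v\|_\F^2=\sum_j\lambda_j^2\langle\bu_j^{(q)},\be_i\rangle^2\le\kappa^2 .
\end{equation}

Call $a$ the \emph{peak} of component $j$ if $\langle\bu_j^{(q)},\be_{a_q}\rangle^2>1/2$ for all $q$. A component has at most one peak, and the peaks form a matching by Bessel's inequality. Call $(q,i)$ \emph{free} if $\sum_j\langle\bu_j^{(q)},\be_i\rangle^2\le1/2$. Each mode has at most $2(d-r)$ free vertices, and no vertex of a peak is free. If $v$ is not free, then $\|\sT|_v\|_\F^2>1/2$.

Fix $\tau\ge D^{1/\alpha}$ and put
\[
H=\{a:|E_a|>\tau\},\qquad \rho=\PP(|\xi|>\tau)\le\tau^{-\alpha},\qquad N_a=E_a\mathbf 1\{a\notin H\}/\lambda .
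\]
If $\tau\le\lambda$, line 1 of Algorithm~\ref{alg:clean} changes only cells of $H$. Hence $\sY=\sT+\sN+\sS$, where $\sS$ is supported on $H$ and $|S_a|\le3\kappa$.

\begin{lemma}\label{lem:elem}
(a) Let $(\bv_j)$ and $(\bw_j)$ be orthonormal families and $\bx,\by$ unit vectors. If $\|\sum_j\omega_j\bv_j\bw_j^\top-\sigma\bx\by^\top\|\le\beta<|\sigma|/2$, then for some $j$ both $\sin\angle(\bx,\bv_j)$ and $\sin\angle(\by,\bw_j)$ are at most $2\beta/|\sigma|$.

(b) For $q\le n$, let $(\bx_j^{(q)})_j$ and $(\by_j^{(q)})_j$ be orthonormal families with $\|\bx_j^{(q)}-\by_j^{(q)}\|\le\beta$. The tensor $\sum_jc_j(\circ_q\bx_j^{(q)}-\circ_q\by_j^{(q)})$ has Frobenius norm at most $n\beta\|c\|_2$ if $n\ge2$, and spectral norm at most $n\beta\|c\|_\infty$ if $n\ge3$.

(c) Let $\tilde\eps_1=\max_{j,q}\|(\tilde\sY-\sT)\times_{s\ne q}\bu_j^{(s)}\|$. Suppose $\|\tilde\sY-\sT\|$ and the initial error $\max_q\sin\angle(\bx^{(q)},\bu_j^{(q)})$ are at most $1/K$. After $t$ steps of \eqref{eq:power}, the error is at most $2^{-t}+4\tilde\eps_1$.
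\end{lemma}

\begin{lemma}\label{lem:norm}
With probability $1-o(1)$, every tensor supported on $H$ with entries in $[-1,1]$ has spectral norm at most $2p$. Moreover, $\PP\{\lambda\|\sN\|>A(\sqrt d+\tau)\}\le K/A+o(1)$ for all $A>0$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $W_a=f_a(E_a)$, where $|f_a(x)|\le|x|$ for all $x$ and $f_a(x)=x$ for $|x|\le\tau$. Then $\|\EE\sW\|_\F\le4\sqrt d$. For any fixed orthogonal projection $\Pi$ of rank at most $3d$ and any $t\ge\sqrt d$,
\[
\PP(\|\Pi\sW\|_\F>15t)\le e^{-d/3}+Cdt^{-\alpha}.
\]
\end{lemma}

In the next lemma, $G=H\cup\{a:|T_a|\ge\eps\}$, and $\mathbf H_a^{km}$ is the section through $a$ of the indicator tensor of $H\setminus\{a\}$.

\begin{lemma}\label{lem:generic}
For $0<\eps<1$, the following hold with probability at least $1-K\rho D/\eps^4-o(1)$.
\begin{enumerate}
\item[H1.] On each fiber through a cell of $H$, there is no other cell of $H$, and $\sT$ has norm at most $\eps$.
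\item[H2.] For all $a\in G$ and distinct $k,l,m$, we have $\|\mathbf H_a^{km}(\mathbf T_a^{lm})^\top\|\le\eps$ and $\mathbf H_a^{km}(\mathbf H_a^{lm})^\top=0$.
\item[H3.] If each vertex of a cell of $H$ is free or belongs to a peak, then that cell meets at least two peaks. The bipartite graph joining cells of $H$ to the peaks they meet is a forest.
\item[H4.] $|H|\le d$, each vertex lies in at most $\log d$ cells of $H$, and the first conclusion of Lemma~\ref{lem:norm} holds.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:screen}
Assume H1--H4 with $\eps\le\eta^4$ and $\eta\le1/K$. Let $\sY=\sT+\sN'+\sS$ be any tensor with $\|\sN'\|\le\eta^4$, $\sS$ supported on $H$ and $|S_a|\le3\kappa$. Screen $\sY$ at level $\eta$, and put $M=\Gamma\setminus H$ and $\sT^\circ=\sT-\sum_{a\in M}Y_a\sI_a$.

(a) $\Gamma\cap H=\{a\in H:|Y_a|\ge\eta\}$.

(b) Each $a\in M$ is the peak of a component $j$, and $\sin\angle(\bu_j^{(q)},\be_{a_q})\le4\eta$ for all $q$.

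(c) $\sY^\circ=\sT^\circ+\sN'+\sS^\circ$, where $\sS^\circ$ is supported on $H$ and $|S^\circ_a|\le2\eta$.

(d) $\|\sT^\circ|_v\|_\F\le K\eta$ at each vertex $v$ of $M$. Also $\|\sY^\circ-\sT'\|\le K\eta$, where $\sT'$ is $\sT$ without the components whose peaks lie in $M$.
\end{lemma}

\begin{lemma}\label{lem:peel}
In the setting of Lemma~\ref{lem:screen}, suppose that
\begin{equation}\label{eq:V}
\text{all vertices of $M$ are vacant, and all other vacant vertices are free.}
\end{equation}
Then Algorithm~\ref{alg:clean} ends with $\Gamma'=M$, so that $\tilde\sY=\sT+\sN'+\sS^\circ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Choose $\gamma$ small in terms of $(p,\kappa)$, then $\eta$ small in terms of $\gamma$, and put $\eps=\eta^4$. Let $\tau=AD^{1/\alpha}$, with $A\ge15$ large in terms of $\eps$ and $(p,\alpha,\kappa,\delta)$. Finally, take the constant in $\lambda\ge C\lambda_*$ so large that $A(\sqrt d+\tau)\le\eps\lambda$.

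\emph{Step 1: a good event.} By Lemmas~\ref{lem:norm} and~\ref{lem:generic}, H1--H4 and $\|\sN\|\le\eps$ hold with probability at least $1-\delta/3$. We also require, for every vertex $v$,
\begin{equation}\label{eq:loo}
\|\Pi_v(\sN|_v)\|_\F\le\eps,\qquad
R_v:=\sum_{a\in H,\ a\ni v}w_a\le1,\qquad\text{where }w_a=\|\Pi_v(\sI_a|_v)\|_\F .
\end{equation}
The projection $\Pi_v$ is independent of $\sE|_v$, so we may condition on it. By Lemma~\ref{lem:proj} with $t=\sqrt d+\tau$, the first bound fails with probability at most $e^{-d/3}+Cd\tau^{-\alpha}$. For the second, $\sum_{a\ni v}w_a^2\le3d$ gives
\[
\EE R_v^2\le\rho\sum_{a\ni v}w_a^2+\rho^2\Big(\sum_{a\ni v}w_a\Big)^2\le3d\rho(1+\rho d^{p-1})\le6d\rho .
\]
There are $pd$ vertices and $d^2\tau^{-\alpha}\le A^{-\alpha}$. Thus \eqref{eq:loo} holds for all $v$ with probability at least $1-\delta/3$.

\emph{Step 2: verification of \eqref{eq:V}.} Apply Lemma~\ref{lem:screen} to $\sY$ with $\sN'=\sN$. By (c), H4 and \eqref{eq:loo}, replacing $\sY^\circ$ by $\sT^\circ$ changes both statistics in \eqref{eq:vacant} by at most $K\eta$. By (d), the vertices of $M$ are therefore vacant.

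Now let $v=(q,i)$ be neither free nor a vertex of $M$. Then $\sT^\circ|_v=\sT|_v$. If $\|\sT|_v\|>\gamma^4/2$, the first condition in \eqref{eq:vacant} fails.

Otherwise, consider $\sY$ with the slice at $v$ set to zero. It equals $\sT+\sN'+\sS'$, where $\sS'$ is a restriction of $\sS$ and $\|\sN'\|\le\|\sN\|+\|\sT|_v\|\le\gamma^4$. So Lemma~\ref{lem:screen} applies to it at level $\gamma$, and $|\Gamma_v|\le|H|+r\le2d$. The components with peaks in $\Gamma_v\setminus H$ are within $K\gamma$, in every mode and up to sign, of the corresponding coordinate vectors. By (d) and \eqref{eq:pert}, the remaining components are similarly close to distinct components of $\hat\sT$.

Write $\sT|_v=\sum_jc_j\circ_{s\ne q}\bu_j^{(s)}$, so that $\|c\|_2>1/\sqrt2$. Lemma~\ref{lem:elem}(b), applied to each of the two groups, places $\sT|_v$ within $K\gamma\|c\|_2$ of the range of $\Pi_v$. Hence $\|\Pi_v(\sT|_v)\|_\F\ge1/2$, and the second condition in \eqref{eq:vacant} fails. This proves \eqref{eq:V}.

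\emph{Step 3: the rate.} Lemma~\ref{lem:peel} and H4 give $\|\tilde\sY-\sT\|\le K\eta$. By \eqref{eq:pert}, the $r$ starting tuples are within $K\eta$ of the $r$ components. In view of Lemma~\ref{lem:elem}(c), it remains to bound $\tilde\eps_1$.

The cells set to zero in line 1 or in the last line of Algorithm~\ref{alg:clean} are exactly those $a\in H$ with $|X_a|\ge\eta\lambda$. Since $|T_a|\le\eps$ on $H$ and $\tau<\eta\lambda/2$, these are exactly the cells satisfying
\[
|\lambda T_a+E_a|\ge\eta\lambda\qquad\text{and}\qquad|E_a|\ge\lambda|T_a| .
\]
Define $W_a=-\lambda T_a$ when both inequalities hold, and $W_a=E_a$ otherwise. Then $\sW$ has the form required by Lemma~\ref{lem:proj}, and $\tilde\sY-\sT=\sW/\lambda$ on the good event.

Each $\|\sW\times_{s\ne q}\bu_j^{(s)}\|$ is the norm of a fixed rank $d$ projection of $\sW$. Take $t=\sqrt d+C(dr)^{1/\alpha}$ and a union bound over the $pr$ pairs $(j,q)$. This gives $\tilde\eps_1\le15t/\lambda$ outside a further event of probability $\delta/3$, and \eqref{eq:rate} follows.
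\end{proof}

\subsection{Proofs of Results in Section 5}
We use the matrix Bernstein and Gaussian series inequalities \citep{Tr12}. We also use Theorem I of \citet{Tr16}: for independent centered $n\times n$ matrices $\mathbf V_i$ and a universal constant $C_0$,
\begin{equation}\label{eq:tropp}
\EE\Big\|\sum_i\mathbf V_i\Big\|\le C_0\sqrt{V\log2n}+C_0\big(\EE\max_i\|\mathbf V_i\|^2\big)^{1/2}\log2n,
\end{equation}
where $V=\max\{\|\sum_i\EE\mathbf V_i\mathbf V_i^\top\|,\|\sum_i\EE\mathbf V_i^\top\mathbf V_i\|\}$.

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Take $\eta=(\log d)^{-2}$, $\eps=\eta^4$ and $\tau=D^{1/\alpha}(\log d)^{17}$. Then $\rho D/\eps^4\le(\log d)^{-2}$, and
\[
\zeta:=(d^{p/4}+\tau)/\lambda\le(\log d)^{-13}.
\]
With probability $1-o(1)$, H1--H4 hold and $\|\sN\|\le\zeta\log d\le\eps$. Thus Lemma~\ref{lem:screen} applies with $\sN'=\sN$. Since $\lambda^4\EE N_a^4\le1+4\int_1^\tau t^{3-\alpha}dt$ and $d^{p-1}\le\tau^\alpha$, we also have
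\begin{equation}\label{eq:fourth}
d^{p-1}\EE N_a^4\le C\zeta^4\log d .
\end{equation}

\emph{Step 1: vacancy.} The tensors $\sN$ and $\sS^\circ$ have disjoint supports, so
\[
\|\sY^\circ|_v\|_\F^2=\|(\sT^\circ+\sS^\circ)|_v\|_\F^2+2\langle\sT^\circ|_v,\sN|_v\rangle+\|\sN|_v\|_\F^2 .
\]
The following bounds hold for all $v$ with probability $1-o(1)$. By H4, $\|\sS^\circ|_v\|_\F\le2\eta\sqrt{\log d}$. By Lemma~\ref{lem:proj} with a rank one projection and $t=\sqrt d+\tau$, we have $|\langle\sT|_v,\sN|_v\rangle|\le K\zeta$. Passing from $\sT|_v$ to $\sT^\circ|_v$ alters at most one entry, and changes this inner product by at most $K\zeta$. By Bernstein's inequality and \eqref{eq:fourth}, $\|\sN|_v\|_\F^2$ is within $C\zeta^2\log d$ of its mean. Hence, uniformly in $v$,
\[
\|\sY^\circ|_v\|_\F^2=\|\sT^\circ|_v\|_\F^2+d^{p-1}\EE N_a^2+o(1).
\]
The first term on the right is $o(1)$ at vertices of $M$. It exceeds $1/2$ at all other vertices that are not free. So whenever $M\ne\emptyset$, the test \eqref{eq:vacant2} satisfies \eqref{eq:V}.

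\emph{Step 2: the second moment map.} Let $\sY^*=\sT+\sN+\sS^\circ$ and $s_0=d^{p-2}{\rm Var}(N_a)$. We claim that, in probability,
\begin{equation}\label{eq:B}
\|\mathcal B_{\sY^*}-\mathcal B_{\sT}-s_0\mathcal J\|\to0 .
\end{equation}
Put $[\sZ,\sW]=\sum_b\mathbf Z_b\otimes\mathbf W_b$. Its norm is symmetric in the two arguments, and $[\sZ,\sZ]$ is the matrix of $\mathcal B_\sZ$. Expand $\sY^*=\sT+\bar\sN+\EE\sN+\sS^\circ$, where $\bar\sN=\sN-\EE\sN$. All four summands have spectral norm at most $K$.

The $(x,y)$ block of $[\sS^\circ,\sW]$ is $\sum_b(\mathbf S_b^\circ)_{xy}\mathbf W_b$. Bounding the row and column sums of the block norms by H4 gives $\|[\sS^\circ,\sW]\|\le2\eta(\log d)\|\sW\|$. Since $\EE\sN$ has equal entries, $\|[\EE\sN,\sW]\|\le\|\EE\sN\|_\F\|\sW\|\le4\zeta\|\sW\|$. Thus all terms involving $\sS^\circ$ or $\EE\sN$ vanish in the limit.

Next, $[\sT,\bar\sN]=\sum_{b,x,y}(\bar{\mathbf N}_b)_{xy}\,\mathbf T_b\otimes\be_x\be_y^\top$ has independent summands of norm at most $2\kappa\tau/\lambda$. Both $\sum_b\mathbf T_b\mathbf T_b^\top$ and $\sum_b\mathbf T_b^\top\mathbf T_b$ have norm at most $\kappa^2$, so $V\le\kappa^2d/\lambda^2$. By \eqref{eq:tropp}, the expected norm is at most $C\zeta\log d$.

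Finally, $[\bar\sN,\bar\sN]$ is an iid sum over $b$ whose mean represents $s_0\mathcal J$. With $\sigma^2=\EE\bar N_a^2\le\lambda^{-2}$, the $((x,x'),(z,z'))$ entry of $\EE(\bar{\mathbf N}_b\bar{\mathbf N}_b^\top\otimes\bar{\mathbf N}_b\bar{\mathbf N}_b^\top)$ is
\[
\sigma^4\big(d^2\delta_{xz}\delta_{x'z'}+d\,\delta_{xx'}\delta_{zz'}+d\,\delta_{xz'}\delta_{x'z}\big)
+d(\EE\bar N_a^4-3\sigma^4)\mathbf 1\{x=x'=z=z'\}.
\]
This matrix has norm at most $C(d^2\sigma^4+d\,\EE N_a^4)$, and the same holds for the transposed sections. By \eqref{eq:fourth}, $V\le C\zeta^4\log d$. The matrix Bernstein inequality and a union bound give $\EE\max_b\|\bar{\mathbf N}_b\|^4\le C(\zeta\log d)^4$. So \eqref{eq:tropp} bounds the expected deviation by $C\zeta^2(\log d)^3$. This proves \eqref{eq:B}.

\emph{Step 3: Algorithm~\ref{alg:init}.} Let $\gamma\le1/K$. Suppose the input is within $o(1)$ of an odeco tensor with $r'$ singular values, all in $[1,\kappa]$. By Lemma~\ref{lem:elem}(a), each accepted tuple is within sine distance $8\sqrt\gamma$ of a component. The component is the same for all $l$, because $\bx^{(1)}$ determines it. At most one tuple per component is therefore returned. Conversely, a tuple within $\gamma$ of a component is accepted, since its residuals are at most $K\gamma+o(1)\le\sqrt\gamma$.

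Now let the input be $\sY^*$, and write $\bv_j=\bu_j^{(k)}$ and $\bw_j=\bu_j^{(m)}$. Orthogonality in the remaining modes gives
\[
\mathcal B_\sT(\mathbf G)=\sum_j\lambda_j^2(\bw_j^\top\mathbf G\bw_j)\bv_j\bv_j^\top,
\qquad\sum_{x,y}\mathcal B_\sT(\be_x\be_y^\top)^2\preceq\kappa^4\mathbf I .
\]
By \eqref{eq:B}, $(\mathcal B_\sT,s_0)$ is strictly feasible. For any feasible $\mathcal A$, the matrix $\mathcal A(\bw_j\bw_j^\top)$ is within $\gamma/5$ of $\lambda_j^2\bv_j\bv_j^\top$ plus a multiple of $\mathbf I$.

Split $\mathbf G=g\bw_j\bw_j^\top+\mathbf G'$ into independent orthogonal parts. Since $\EE\mathcal A(\mathbf G')^2\preceq2\kappa^4\mathbf I$, the Gaussian series inequality gives $\|\mathcal A(\mathbf G')\|\le K\sqrt{\log d}$ with probability at least $1/2$. Independently, $g\ge4K\sqrt{\log d}/\gamma$ with probability at least $d^{-C}$. When both occur, the Davis--Kahan theorem puts the top eigenvector of $\mathcal A(\mathbf G)$ within $\gamma$ of $\bv_j$. With $L=d^{C+1}$ draws, this happens for every $j$ and $k$ with probability $1-o(1)$. The algorithm then returns exactly one tuple per component.

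\emph{Step 4: conclusion.} If $M=\emptyset$, then $\sY^\circ=\sY^*$ and the first call returns $r$ tuples. If $M\ne\emptyset$, Lemma~\ref{lem:screen}(d) and Step 3 show that it returns fewer. In that case, Step 1 and Lemma~\ref{lem:peel} give $\tilde\sY=\sY^*$, and the second call returns $r$ tuples. Step 3 of the proof of Theorem~\ref{th:upper} now applies, with initial error $8\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $D^{1/\alpha}\asymp d^{p\alpha_*/(4\alpha)}$. Apply Theorem~\ref{th:poly} when $\alpha\ge\alpha_*$, and Theorem~\ref{th:lower} otherwise.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Let $h=d(\nu*f)/df\le\Lambda$. Relative to pure noise, the likelihood of $M$ is $\prod_{a\in M}h(X_a)\le\Lambda^r$. With $(d)_r=d!/(d-r)!$, the number of matchings is
\[
(d)_r^p/r!\ge(d)_r^{p-1}\ge(d/e)^{(p-1)r}.
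\]
Therefore $\PP(\hat M=M)\le\min\{1,(e^{p-1}\Lambda/d^{p-1})^r\}\le e^{p-1}\Lambda/d^{p-1}$.

Now let $r<d$. There are $n=d(d-r)^{p-1}$ cells $b$ whose last $p-1$ vertices are uncovered by $M$. Form $M_b$ by adding $b$ and deleting one cell of $M$, namely the one that meets $b$ if there is one. These are distinct matchings of size $r$. Their posterior weights satisfy $w(M_b)\ge w(M)h(X_b)/\Lambda$, so $w(M)\le\Lambda/\sum_bh(X_b)$.

Given $M$, the variables $h(X_b)$ are independent, with mean one and variance at most $\Lambda$. By Chebyshev's inequality, $\PP\{w(M)>2\Lambda/n\}\le4\Lambda/n$. Conditioning on the data gives $\PP\{\hat M=M,\ w(\hat M)\le2\Lambda/n\}\le2\Lambda/n$. Thus $\PP(\hat M=M)\le6\Lambda/n$. The claim follows because $D\le2\max\{d^{p-1},n\}$ and $e^{p-1}>6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
(a) By Weyl's inequality, all but the largest $|\omega_j|$ are at most $\beta$. The leading term thus obeys $\|\omega_j\bv_j\bw_j^\top-\sigma\bx\by^\top\|\le2\beta$. Project on the left onto $\bv_j^\perp$, or on the right onto $\bw_j^\perp$.

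(b) Replace one mode at a time. Each of the $n$ resulting sums has one mode with vectors of norm at most $\beta$, and orthonormal families in the other modes. One orthonormal mode makes the summands orthogonal, which gives the first bound. Two orthonormal modes give the second by Cauchy--Schwarz.

(c) Let $\theta\le4/K$ be the current error. In $\tilde\sY\times_{s\ne q}\bx^{(s)}$, component $j$ contributes a multiple of $\bu_j^{(q)}$ of norm at least $1/2$. The other components contribute norm at most $\kappa\theta^2$. The noise contributes at most $\tilde\eps_1+2p\theta\|\tilde\sY-\sT\|$. So the new error is at most $\theta/2+2\tilde\eps_1$, which is again at most $4/K$. Iterating gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $\tau_1=\tau/(\log d)^2$ and $H_1=\{a:|E_a|>\tau_1\}\supseteq H$. The density of $H_1$ is $\rho_1\le d^{1-p}(\log d)^{2\alpha}$. Three properties hold with probability $1-o(1)$:
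\begin{enumerate}
\item[(i)] Each vertex lies in at most $d^{1/20}$ cells of $H_1$, by the Chernoff bound.
\item[(ii)] Each fiber contains at most two cells of $H_1$, since $pd^{p-1}(d\rho_1)^3\to0$.
\item[(iii)] For $1\le n\le d^{1/5}$, no set of $n$ vertices contains $n$ cells of $H_1$. The failure probability is at most $\sum_n(pd)^n(n^p\rho_1)^n$, and $d^{1+p/5}\rho_1\to0$.
\end{enumerate}
It suffices to bound $\sum_{a\in H_1}\prod_qx^{(q)}_{a_q}$ for nonnegative unit vectors $\bx^{(q)}$. Call $(q,i)$ big if $x_i^{(q)}>d^{-1/11}$. By (i) and Cauchy--Schwarz in two other modes, cells with a vertex that is not big contribute at most $pd^{1/20-1/11}=o(1)$.

There are at most $pd^{2/11}\le d^{1/5}$ big vertices. By (iii) and Hall's theorem, each remaining cell can be assigned one of its vertices, with no vertex used twice. By Cauchy--Schwarz and (ii), the cells assigned a vertex in mode $k$ contribute at most
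\[
\Big(\sum_a(x^{(k)}_{a_k})^2\Big)^{1/2}\Big(\sum_a\prod_{q\ne k}(x^{(q)}_{a_q})^2\Big)^{1/2}\le\sqrt2 .
\]
The total is at most $2p$, which proves the first claim for $H_1$ and hence for $H$.

It follows that the part of $\lambda\sN$ on $H_1$ has norm at most $2p\tau$. The rest, call it $\sN_1$, has iid entries bounded by $\tau_1$, and $\|\EE\sN_1\|\le2d^{p/2}\tau_1^{1-\alpha}\le\tau$ for large $d$. Corollary 1.6 of \citet{Bo} shows that a tensor with independent centered entries, bounded by $B$ and of variance at most one, has expected spectral norm at most $K\{\sqrt d+B(\log d)^2\}$. Hence $\EE\|\sN_1\|\le K(\sqrt d+\tau)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By \eqref{eq:noise}, $\EE|\xi|\mathbf 1\{|\xi|>x\}\le2x^{1-\alpha}$. So $|\EE W_a|\le4\tau^{1-\alpha}\le4d^{-(p-1)/2}$, which gives the first claim.

Put $w_a=\|\Pi\sI_a\|_\F\le1$, so that $\sum_aw_a^\alpha\le\sum_aw_a^2\le3d$. Let $V_a=W_a\mathbf 1\{w_a|E_a|\le t\}\Pi\sI_a$. Then $\sum_aV_a=\Pi\sW$ except with probability $3dt^{-\alpha}$. Integrating the tail bound gives
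\[
\Big\|\sum_a\EE V_a\Big\|_\F\le4\sqrt d+6dt^{1-\alpha}\le10t,\qquad
\sum_a\EE\|V_a\|_\F^{2\alpha}\le6dt^\alpha .
\]
Theorem 4 of \citet{EL} states that, for independent centered vectors $Z_a$ with sum $Z$ and any $s>2$,
\[
\PP(\|Z\|\ge2\EE\|Z\|+t)\le e^{-t^2/(3\sigma^2)}+C_st^{-s}\sum_a\EE\|Z_a\|^s,
\]
where $\sigma^2=\sup_{\|y\|=1}\EE\langle y,Z\rangle^2$. Apply it in Frobenius norm with $Z_a=V_a-\EE V_a$ and $s=2\alpha$. Here $\sigma^2\le1$ and $\EE\|Z\|_\F\le\sqrt{3d}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Note that $d^2\le d^{p-1}\le D\le1/\rho$ and $\|\sT\|_\F^2\le\kappa^2d$.

\emph{H1.} The expected number of pairs of cells of $H$ on a common fiber is at most $pd^{p+1}\rho^2\le p\rho D$. At most $p\kappa^2d/\eps^2$ fibers of $\sT$ have norm above $\eps$. The set $H$ hits one of them with probability at most $K\rho d^2/\eps^2$.

\emph{H2.} We have $\EE|G|\le Kd/\eps^2$, and the event $\{a\in G\}$ is independent of $H\setminus\{a\}$. Under H1,
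\[
\|\mathbf H_a^{km}(\mathbf T_a^{lm})^\top\|_\F^2=\sum_{x,z}(\mathbf H_a^{km})_{xz}\|\mathbf T_a^{lm}\be_z\|^2 .
\]
By \eqref{eq:slice}, the right side has expectation at most $\rho d\|\mathbf T_a^{lm}\|_\F^2\le\kappa^2\rho d$. It exceeds $\eps^2$ with probability at most $\kappa^2\rho d/\eps^2$.

The product $\mathbf H_a^{km}(\mathbf H_a^{lm})^\top$ is nonzero only if the two sections contain cells of $H\setminus\{a\}$ with the same $m$th index. These cells are either distinct, or equal and on a fiber through $a$. The probability is thus at most $d^3\rho^2+d\rho\le2d\rho$. Multiplying both probabilities by $\EE|G|$ gives $K\rho d^2/\eps^4$.

\emph{H3.} Let $h=d-r$. Consider the cells whose vertices are all free or on peaks. At most $(2h)^p$ of them meet no peak, and at most $rp(2h+1)^{p-1}$ meet exactly one. Together these number at most $KD$, so $H$ avoids them except with probability $K\rho D$.

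At most $p^2d^{p-2}$ cells meet two given peaks. The expected number of cycles through $n\ge2$ peaks is therefore at most $(p^2d^{p-1}\rho)^n$. The sum over $n$ is at most $K\rho D$ when $p^2\rho D\le1/2$, and otherwise the lemma is trivial.

\emph{H4.} Markov's inequality gives $\PP(|H|>d)\le\rho D$. A given vertex lies in more than $\log d$ cells with probability at most $(e/\log d)^{\log d}=o(1/d)$. The last assertion is Lemma~\ref{lem:norm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Fix $a\in G$ and distinct $k,l,m$, and write $\Phi=\Phi_a^{klm}$. Orthogonality in mode $m$ gives
\begin{equation}\label{eq:phiT}
\Phi(\sT)=\sum_j\omega_j\bu_j^{(k)}\bu_j^{(l)\top},\qquad
\omega_j=\lambda_j^2\prod_{q\ne k,m}\langle\bu_j^{(q)},\be_{a_q}\rangle\prod_{q\ne l,m}\langle\bu_j^{(q)},\be_{a_q}\rangle .
\end{equation}
Since $|\omega_j|\le\kappa\lambda_j\prod_{q\ne m}|\langle\bu_j^{(q)},\be_{a_q}\rangle|$, the norm of $\Phi(\sT)$ is at most $\kappa$ times the norm of the mode $m$ fiber of $\sT$ through $a$.

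By H1, each section of $\sS$ has at most one nonzero entry per row and column, so its norm is at most $3\kappa$. Hence $\|\Phi(\sY)-\Phi(\sT+\sS)\|\le K\eta^4$.

Write $\sS=S_a\sI_a+\sS'$. The $(k,m)$ section of $\sS'$ is $\mathbf H_a^{km}$ multiplied on the left by a diagonal matrix of norm at most $3\kappa$, and similarly for $(l,m)$. By H2, the terms pairing $\sS'$ with $\sT$ have norm at most $3\kappa\eps$, and the term pairing $\sS'$ with itself is zero. The terms pairing $S_a\sI_a$ with $\sT+\sS'$ involve only fibers through $a$. They vanish if $a\notin H$, and have norm at most $3\kappa\eps$ by H1 otherwise. Therefore
\begin{equation}\label{eq:phiY}
\big\|\Phi(\sY)-\Phi(\sT)-S_a^2\be_{a_k}\be_{a_l}^\top\big\|\le K\eta^4 .
\end{equation}

(a) For $a\in H$, H1 gives $\|\Phi(\sT)\|\le\kappa\eps$ and $|Y_a-S_a|\le2\eta^4$. By \eqref{eq:phiY}, the second condition in \eqref{eq:screen} always holds.

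(b) For $a\in M$ we have $S_a=0$ and $|T_a|\ge\eta-\eta^4\ge\eps$, so $a\in G$. By \eqref{eq:screen} and \eqref{eq:phiY}, $\Phi(\sT)$ is within $2\eta^3$ of $Y_a^2\be_{a_k}\be_{a_l}^\top$. Apply Lemma~\ref{lem:elem}(a) to \eqref{eq:phiT} with $k=1$ and each $l\ge2$. This gives the bound $4\eta$ in modes $1$ and $l$. The index $j$ does not depend on $l$, since only one $\bu_j^{(1)}$ can be that close to $\be_{a_1}$.

(c) Take $\sS^\circ=\sS-\sum_{a\in\Gamma\cap H}Y_a\sI_a$. For $a\in H$ we have $S^\circ_a=Y^\circ_a-T_a-N'_a$. Here $|Y_a^\circ|<\eta$ by (a), and the other two terms are at most $\eta^4$ in absolute value.

(d) Let $a\in M$ be the peak of component $j$, and let $v=(q,a_q)$. By (b), $\circ_s\bu_j^{(s)}$ is within $K\eta$ of $\chi\sI_a$ in Frobenius norm, for some sign $\chi$. Also $\sum_{i\ne j}\langle\bu_i^{(q)},\be_{a_q}\rangle^2\le16\eta^2$. Hence $\|(\sT-\chi\lambda_j\sI_a)|_v\|_\F\le K\eta$, and so $|Y_a-\chi\lambda_j|\le K\eta$. This gives the first claim. Since $M$ is a matching, these bounds and Lemma~\ref{lem:elem}(b) give $\|\sT^\circ-\sT'\|\le K\eta$. The second claim follows from (c) and H4.
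\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
By \eqref{eq:V}, initially $M\subseteq\Gamma'$. Every other cell of $\Gamma'$ lies in $H$, and each of its vertices is free or a vertex of $M$. By H3 it meets at least two peaks. These peaks lie in $M$, because peaks are disjoint and have no free vertices.

As long as $M\subseteq\Gamma'$, a cell that meets exactly one other cell must therefore lie in $M$. Its neighbor lies in $H$, since $M$ is a matching. So no cell of $M$ is ever removed.

Suppose some cell of $H$ remains. The forest in H3, restricted to $\Gamma'$, then has an edge and hence a leaf. Cells of $H$ have degree at least two in it, so the leaf is a cell of $M$. That cell meets exactly one other cell of $\Gamma'$, and the loop continues. It thus stops exactly when $\Gamma'=M$.
\end{proof}

\end{document}
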